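\documentclass[twocolumn,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Sopt}{S^{\mathrm{opt}}}
\newcommand{\Sres}{\Sigma^{\mathrm{res}}}

\begin{document}

\title{A Maximum Principle for Inverse Covariance Estimation on Chordal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the relation between the Graphical Lasso (GL) and thresholding of the sample correlation matrix. Fattahi, Zhang, and Sojoudi simplified the conditions under which the two agree on chordal graphs, and solved the GL in closed form in that setting. Their main estimate bounds the entries that are filled in when a correlation matrix, specified on a chordal graph, is completed so as to have a sparse inverse. We give a short, self-contained proof of this theorem. The proof examines only the largest filled-in entry, and consists of one linear identity and two scalar inequalities. It uses no induction, elimination ordering, or theory of matrix completion. It also gives more: if the graph has treewidth $w$ and the specified entries have magnitude at most $\alpha<1/(2w-1)$, then the filled-in entries have magnitude at most $w\alpha^2/(1-(w-1)\alpha)$. This bound is sharp, and improves the original one by the factor $\sqrt{d-w-1}$ in dimension $d$. A direct derivation of the closed-form solution is included.
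\end{abstract}

\section{Introduction}

Sparse graphical models are a standard way to summarize the dependence among many variables when few samples are available. The Graphical Lasso (GL)~\cite{Friedman08,Banerjee08} fits such a model by solving a convex program, which becomes costly in high dimensions. Discarding the small entries of the sample covariance matrix is far cheaper, and several papers explain when it gives the same answer. The two methods always produce the same connected components~\cite{Mazumder12,Witten11}. Sojoudi~\cite{Sojoudi16} gave conditions under which they produce the same graph. Fattahi and Sojoudi~\cite{FS17} found conditions that involve only the data, expressed through a function $\beta(\G,\alpha)$. For acyclic $\G$, they proved that $\beta(\G,\alpha)\leq\alpha^2$ and solved the GL explicitly. Fattahi, Zhang, and Sojoudi~\cite{FZS17} then obtained a bound on $\beta$ and an explicit solution for chordal graphs. Later work~\cite{ZFS18,FZS19} allows prior sparsity constraints and treats non-chordal graphs numerically. The purpose of the present paper is to simplify the proof of the chordal bound.

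\subsection{Problem Formulation}

Let $\Sigma$ be a $d\times d$ sample correlation matrix and let $\lambda>0$. The GL estimate $\Sopt$ is the solution of
\begin{equation}\label{gl}
\underset{S\succ 0}{\text{minimize}}\ -\log\det S+\mathrm{trace}(\Sigma S)+\lambda\sum_{i\neq j}|S_{ij}|.
\end{equation}
Soft-thresholding produces the matrix $\Sres$ with entries $\Sigma_{ij}-\lambda\,\mathrm{sign}(\Sigma_{ij})$ when $i\neq j$ and $|\Sigma_{ij}|>\lambda$, and zeros elsewhere. Let $\G$ be the graph of its nonzero entries. A natural candidate for $(\Sopt)^{-1}$ is a correlation matrix $X$ that agrees with $\Sres$ on the edges of $\G$ and whose inverse vanishes on the non-edges. To certify this candidate, one needs $|X_{ij}-\Sigma_{ij}|\leq\lambda$ on the non-edges. This leads to the following question: \emph{if $X$ is small on the edges of $\G$, how large can it be on the non-edges?}

Theorem~2 of~\cite{FZS17}, restated below as Corollary~\ref{cor:original}, answers the question for chordal graphs. The only earlier proof known to us is the original one.\footnote{Of the journal article~\cite{FZS19}, we have seen only the abstract.} It identifies $X$ with a maximum determinant completion using~\cite{FS17}, rebuilds that completion row by row using results of~\cite{Fukuda01}, and controls the rows by induction along a perfect elimination ordering, with spectral norm and eigenvalue estimates.

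We do not construct $X$ at all. Let $b$ be the largest magnitude of an entry of $X$ on a non-edge, and let $\alpha$ bound the magnitudes on the edges. The two ends of the extremal non-edge are separated by a clique that lies in the neighborhood of one of them. Reading the equation $X^{-1}X=I$ across this clique gives
\[
b\leq q\max\{\alpha,b\}
\]
with an explicit $q<1$. Hence $b\leq q\alpha$, which is the desired bound.

The other theorem proved in~\cite{FZS17}, its Theorem~3, reduces the GL to a completion problem with a closed-form solution. Its proof is already short, given the completion results that it cites. We prove it here without those citations so that both theorems are covered, but the new argument of this paper is the one for the bound.

{\bf Notations:} Matrices are real, and $I$ is the identity. We write $M\succ0$ (or $M\succeq 0$) if $M$ is symmetric and positive definite (or semidefinite). The submatrix with rows in $A$ and columns in $B$ is $M_{AB}$, and $\|M\|_{\max}=\max_{i\neq j}|M_{ij}|$. All graphs have the vertex set $\{1,\ldots,d\}$. A \emph{non-edge} is a pair of distinct, non-adjacent vertices. For symmetric $M$, the graph $\supp(M)$ joins $i\neq j$ whenever $M_{ij}\neq0$.

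\section{Preliminaries}

This section fixes the terminology for chordal graphs and completions.

\subsection{Chordal graphs}

A graph $\G$ is \emph{chordal} if it has no chordless cycle of length four or more. A \emph{clique} is a set of pairwise adjacent vertices. The \emph{treewidth} $w(\G)$ of a chordal graph is one less than the size of its largest clique. These definitions are all the graph theory that our proof of the bound requires.

\subsection{Completion and Cholesky factorization}\label{sec:chol}

The material in this subsection is used only for the closed-form solution. A \emph{completion} of a symmetric matrix $M$ is a matrix $Y\succeq0$ that agrees with $M$ on the diagonal and on the edges of $\supp(M)$. A \emph{max-det completion} is one with the largest determinant.

The vertices of a chordal graph $\G$ can be numbered so that every set
\[
K_j=\{i>j: i\text{ is adjacent to }j\}
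\]
is a clique~\cite{Fulkerson65}. Such a numbering is a \emph{perfect elimination ordering}. In this ordering, let $S\succ0$ satisfy $\supp(S)\subseteq\G$, and write $S=LDL^\top$ with $D$ diagonal and $L$ unit lower triangular. Then column $j$ of $L$ vanishes outside $K_j\cup\{j\}$~\cite{Rose70}. The reason is that step $j$ of Gaussian elimination changes the remaining matrix only in the block $K_j\times K_j$, which contains no non-edge.

\section{Main Results}

We use the following notions from~\cite{FS17,FZS17}.

\vspace{2mm}
\begin{definition}
Let $M$ be symmetric. An {\bf inverse-consistent complement} of $M$ is a symmetric matrix $M^{(c)}$ that vanishes on the diagonal and on the edges of $\supp(M)$, and satisfies
\[
M+M^{(c)}\succ0,\quad \supp\big((M+M^{(c)})^{-1}\big)\subseteq\supp(M).
\]
\end{definition}

\vspace{2mm}
\begin{definition}
For $\alpha>0$, the number $\beta(\G,\alpha)$ is the supremum of $\|M^{(c)}\|_{\max}$ over the inverse-consistent complements of all matrices $M\succ0$ with unit diagonal, $\supp(M)=\G$, and $\|M\|_{\max}\leq\alpha$.
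\end{definition}

\vspace{2mm}
The role of $\beta$ is as follows. Put $M=I+\Sres$ and $\G=\supp(M)$, and let $\gamma$ be the minimum of $\lambda-|\Sigma_{ij}|$ over the non-edges of $\G$. The equivalence theorem of~\cite{FS17} (see~\cite[Theorem~1]{FZS17}) gives $\supp(\Sopt)=\G$ provided that $M\succ0$, the entries of $M$ and $(M+M^{(c)})^{-1}$ have strictly opposite signs on every edge, and
\begin{equation}\label{gap}
\beta(\G,\|\Sres\|_{\max})\leq\gamma.
\end{equation}
This result motivates the study of $\beta$, but none of our proofs depends on it.

\subsection{A Sharp Bound on $\beta(\G,\alpha)$ for Chordal Graphs}

Our main result is stated directly for the completed matrix.

\vspace{2mm}
\begin{theorem}\label{thm:main}
Let $\G$ be chordal with treewidth $w$, and let $\alpha>0$ satisfy $(2w-1)\alpha<1$. Suppose that $X\succ0$ has unit diagonal, that $\supp(X^{-1})\subseteq\G$, and that $|X_{ij}|\leq\alpha$ on every edge of $\G$. Then
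\begin{equation}\label{bound}
|X_{ij}|\leq\frac{w\alpha^2}{1-(w-1)\alpha}
\end{equation}
on every non-edge of $\G$. In particular, $\beta(\G,\alpha)$ is at most the right-hand side of~\eqref{bound}.
\end{theorem}

\vspace{2mm}
All proofs are given in the Appendix. Theorem~2 of~\cite{FZS17} follows at once.

\vspace{2mm}
\begin{corollary}\label{cor:original}
Write $w=w(\G)$, and assume:
\begin{itemize}
\item {\bf Condition i:} $\G$ is chordal.
\item {\bf Condition ii:} $0<\alpha<\frac{1}{w\sqrt{d-w-1}+w-1}$.
\end{itemize}
Then
\begin{equation}\label{old}
\beta(\G,\alpha)\leq\frac{w\sqrt{d-w-1}\;\alpha^2}{1-(w-1)\alpha}.
\end{equation}
\end{corollary}

\vspace{2mm}
The original statement also assumes $w\leq\frac23(d-1)$, which is therefore unnecessary. For the largest graph tested in~\cite{FZS17}, with $d=29902$ and $w=51$, the bound~\eqref{bound} is about $173$ times smaller than~\eqref{old}, and the upper limit on $\alpha$ rises from about $1/8861$ to $1/101$. The next example shows that~\eqref{bound} is attained for every $w\geq1$ and $d\geq w+2$.

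\vspace{2mm}
\begin{example}
{\rm Let $\G$ consist of a clique $B$ of size $w$, two non-adjacent vertices $i,j$ that are joined to all of $B$, and isolated vertices. Let $0<\alpha\leq1/2$ satisfy $(2w-1)\alpha<1$, and let $b$ be the right-hand side of~\eqref{bound}, so that $b<\alpha$. Define $M$ with unit diagonal and $\supp(M)=\G$ by placing $-\alpha$ on the edges inside $B$ and $\alpha$ on the other edges. Obtain $X$ from $M$ by setting $X_{ij}=X_{ji}=b$.

With $\mathbf 1$ denoting the all-ones vector, we have $M_{BB}=(1+\alpha)I-\alpha\mathbf{1}\mathbf{1}^\top\succ0$ and $\alpha^2\mathbf 1^\top M_{BB}^{-1}\mathbf 1=b$. On $\{i,j\}$, the Schur complements of this block in $M$ and $X$ are therefore
\[
\begin{bmatrix}1-b&-b\\-b&1-b\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1-b&0\\0&1-b\end{bmatrix}.
\]
Both are positive definite, and the second is diagonal. Hence $M,X\succ0$ and $(X^{-1})_{ij}=0$. Thus $X-M$ is an inverse-consistent complement of $M$, and $\beta(\G,\alpha)=b$.}
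\end{example}

\vspace{2mm}
For $w=1$, Theorem~\ref{thm:main} recovers the bound $\beta(\G,\alpha)\leq\alpha^2$ of~\cite{FS17} for acyclic graphs, on the whole range $\alpha<1$. It also has the following consequence in high dimensions.

\vspace{2mm}
\begin{corollary}\label{cor:asymptotic}
Consider a sequence of problems with $d\to\infty$ whose graphs $\supp(\Sres)$ are chordal and have bounded treewidth. Assume that
\[
\gamma\geq c\,d^{-\epsilon},\qquad \|\Sres\|_{\max}=\mathcal O(d^{-(\epsilon-\delta)})
\]
for constants $c>0$ and $0\leq\delta<\epsilon/2$. Then~\eqref{gap} holds for all sufficiently large $d$.
\end{corollary}

\vspace{2mm}
Corollary~1 of~\cite{FZS17} requires $\epsilon>1/2$ and $\delta<\epsilon/2-1/4$. (Its hypothesis on $\gamma$ is written with the symbol $\mathcal O$, but is used as a lower bound.)

\vspace{2mm}
\begin{remark}
The ingredients of our proof are classical, and each is derived where it is used. Lemma~\ref{lem:clique} in the Appendix, with its proof, is a form of Dirac's observation that minimal separators in a chordal graph are cliques~\cite{Dirac61}; see also~\cite{LB62}. Identity~\eqref{regress} is the Markov property of Gaussian graphical models~\cite{Speed86}. Inequality~\eqref{first} is the usual estimate for a diagonally dominant system~\cite{Varah75}. The same estimate produces the ratio $w\alpha/(1-(w-1)\alpha)$ in Tropp's analysis of sparse recovery~\cite{Tropp04}, and~\cite{FZS17} also uses diagonal dominance on cliques. The contribution here is to apply these facts once, to the largest filled-in entry, with the separator chosen next to one of its endpoints.
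\end{remark}

\subsection{Closed-Form Solution of the Graphical Lasso}

The following is Theorem~3 of~\cite{FZS17}, with the unit diagonal made explicit and the formulas of the algorithm written out.

\vspace{2mm}
\begin{theorem}\label{thm:gl}
Let $M=I+\Sres$ and $\G=\supp(M)$. If $\supp(\Sopt)=\G$ and $\lambda\geq1/2$, then the following statements hold.
\begin{itemize}
\item[1.] The matrix $M$ has exactly one max-det completion, namely $(\Sopt)^{-1}$.
\item[2.] If $\G$ is chordal and is numbered in a perfect elimination ordering, then $\Sopt=LDL^\top$, where $D$ is diagonal, $L$ has unit diagonal,
\begin{subequations}\label{formula}
\begin{align}
L_{K_jj}&=-(M_{K_jK_j})^{-1}M_{K_jj},\\
D_{jj}&=(1+M_{jK_j}L_{K_jj})^{-1},
\end{align}
\end{subequations}
and all other entries of $L$ are zero. (If $K_j$ is empty, then $D_{jj}=1$.)
\end{itemize}
\end{theorem}

\vspace{2mm}
The formulas~\eqref{formula} are those evaluated by the algorithm of Andersen, Dahl, and Vandenberghe~\cite{ADV13}, which is Algorithm~1 in~\cite{FZS17}; its update matrices are the blocks $M_{K_jK_j}$. They involve $d$ linear systems of size at most $w$, so the arithmetic cost is $\mathcal O(w^3d)$. In the proof, the sign argument is that of~\cite{FZS17}, the determinant comparison reproves a classical fact~\cite{Dempster72,Grone84}, and the derivation of~\eqref{formula} follows~\cite{ADV13}.

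\section{Conclusions}

Certifying that the GL agrees with thresholding requires control of the entries that thresholding leaves unspecified. On a chordal graph with small edge correlations, these entries obey a maximum principle: none exceeds a fixed fraction of the largest off-diagonal magnitude, which must therefore occur on an edge. This observation replaces the recursive analysis of~\cite{FZS17}. It yields the same theorem under weaker hypotheses, with a sharp constant that does not depend on the dimension.

\begin{thebibliography}{99}

\bibitem{Friedman08}
J.~Friedman, T.~Hastie, and R.~Tibshirani, ``Sparse inverse covariance estimation with the graphical lasso,'' \emph{Biostatistics}, vol.~9, no.~3, pp. 432--441, 2008.

\bibitem{Banerjee08}
O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont, ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{Journal of Machine Learning Research}, vol.~9, pp. 485--516, 2008.

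\bibitem{Mazumder12}
R.~Mazumder and T.~Hastie, ``Exact covariance thresholding into connected components for large-scale graphical lasso,'' \emph{Journal of Machine Learning Research}, vol.~13, pp. 781--794, 2012.

\bibitem{Witten11}
D.~M. Witten, J.~H. Friedman, and N.~Simon, ``New insights and faster computations for the graphical lasso,'' \emph{Journal of Computational and Graphical Statistics}, vol.~20, no.~4, pp. 892--900, 2011.

\bibitem{Sojoudi16}
S.~Sojoudi, ``Equivalence of graphical lasso and thresholding for sparse graphs,'' \emph{Journal of Machine Learning Research}, vol.~17, no. 115, pp. 1--21, 2016.

\bibitem{FS17}
S.~Fattahi and S.~Sojoudi, ``Graphical lasso and thresholding: Equivalence and closed-form solutions,'' arXiv:1708.09479, 2017.

\bibitem{FZS17}
S.~Fattahi, R.~Y. Zhang, and S.~Sojoudi, ``Sparse inverse covariance estimation for chordal structures,'' arXiv:1711.09131, 2017.

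\bibitem{ZFS18}
R.~Y. Zhang, S.~Fattahi, and S.~Sojoudi, ``Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion,'' \emph{International Conference on Machine Learning}, PMLR 80, 2018, arXiv:1802.04911.

\bibitem{FZS19}
S.~Fattahi, R.~Y. Zhang, and S.~Sojoudi, ``Linear-time algorithm for learning large-scale sparse graphical models,'' \emph{IEEE Access}, vol.~7, 2019.

\bibitem{Fukuda01}
M.~Fukuda, M.~Kojima, K.~Murota, and K.~Nakata, ``Exploiting sparsity in semidefinite programming via matrix completion I: General framework,'' \emph{SIAM Journal on Optimization}, vol.~11, no.~3, pp. 647--674, 2001.

\bibitem{Fulkerson65}
D.~R. Fulkerson and O.~A. Gross, ``Incidence matrices and interval graphs,'' \emph{Pacific Journal of Mathematics}, vol.~15, no.~3, pp. 835--855, 1965.

\bibitem{Rose70}
D.~J. Rose, ``Triangulated graphs and the elimination process,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~32, pp. 597--609, 1970.

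\bibitem{Dirac61}
G.~A. Dirac, ``On rigid circuit graphs,'' \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, vol.~25, pp. 71--76, 1961.

\bibitem{LB62}
C.~G. Lekkerkerker and J.~C. Boland, ``Representation of a finite graph by a set of intervals on the real line,'' \emph{Fundamenta Mathematicae}, vol.~51, pp. 45--64, 1962.

\bibitem{Speed86}
T.~P. Speed and H.~T. Kiiveri, ``Gaussian Markov distributions over finite graphs,'' \emph{Annals of Statistics}, vol.~14, no.~1, pp. 138--150, 1986.

\bibitem{Varah75}
J.~M. Varah, ``A lower bound for the smallest singular value of a matrix,'' \emph{Linear Algebra and its Applications}, vol.~11, pp. 3--5, 1975.

\bibitem{Tropp04}
J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Transactions on Information Theory}, vol.~50, no.~10, pp. 2231--2242, 2004.

\bibitem{ADV13}
M.~S. Andersen, J.~Dahl, and L.~Vandenberghe, ``Logarithmic barriers for sparse matrix cones,'' \emph{Optimization Methods and Software}, vol.~28, no.~3, pp. 396--423, 2013.

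\bibitem{Dempster72}
A.~P. Dempster, ``Covariance selection,'' \emph{Biometrics}, vol.~28, no.~1, pp. 157--175, 1972.

\bibitem{Grone84}
R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra and its Applications}, vol.~58, pp. 109--124, 1984.

\end{thebibliography}

\appendix

We begin with the one place where the proof of Theorem~\ref{thm:main} uses chordality.

\vspace{2mm}
\begin{lemma}\label{lem:clique}
Let $(i,j)$ be a non-edge of a chordal graph. Let $C$ be the connected component of $j$ after $i$ and its neighbors are deleted, and let $B$ be the set of vertices outside $C$ that have a neighbor in $C$. Then $i\notin B$, and $B\cup\{i\}$ is a clique.
\end{lemma}

\vspace{2mm}
\textit{Proof:} Each vertex of $B$ was deleted, and $i$ has no neighbor in $C$. Hence $B$ consists of neighbors of $i$. If two vertices of $B$ were non-adjacent, then a shortest path joining them with interior in $C$ would form, together with $i$, a chordless cycle of length at least four.~\hfill$\blacksquare$

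\vspace{2mm}
\textit{Proof of Theorem~\ref{thm:main}:} Choose a non-edge $(i,j)$ for which $b=|X_{ij}|$ is largest. If there is no non-edge, or if $b=0$, there is nothing to prove. Every off-diagonal entry of $X$ has magnitude at most $m=\max\{\alpha,b\}$. Take $B$ and $C$ from Lemma~\ref{lem:clique}. Since $B\cup\{i\}$ is a clique, we have $|B|\leq w$, and $|X_{lk}|\leq\alpha$ for distinct $l,k\in B\cup\{i\}$.

Put $S=X^{-1}$. The rows of $S$ indexed by $C$ vanish outside the columns $C\cup B$. Thus $SX=I$ gives $S_{CC}X_{Ck}+S_{CB}X_{Bk}=0$ for every $k\notin C$. Since $S_{CC}\succ0$, we may let $y$ be row $j$ of $-(S_{CC})^{-1}S_{CB}$, and then
\begin{equation}\label{regress}
X_{jk}=\sum_{l\in B}y_lX_{lk}\qquad\text{for every }k\notin C.
\end{equation}
The set $B$ is nonempty because $X_{ji}\neq0$. Let $t=\max_{l\in B}|y_l|$. Apply~\eqref{regress} first to an index $k\in B$ with $|y_k|=t$, using $X_{kk}=1$, and then to $k=i$. This yields
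\begin{subequations}
\begin{align}
t&\leq m+(w-1)\alpha t,\label{first}\\
b&\leq w\alpha t.
\end{align}
\end{subequations}
By hypothesis, $1-(w-1)\alpha>w\alpha$. Therefore
\[
b\leq qm,\qquad\text{where}\quad q=\frac{w\alpha}{1-(w-1)\alpha}<1.
\]
In particular $b<m$, so $m=\alpha$ and $b\leq q\alpha$. This is~\eqref{bound}. The bound on $\beta(\G,\alpha)$ follows by taking $X=M+M^{(c)}$.~\hfill$\blacksquare$

\vspace{2mm}
\textit{Proof of Corollary~\ref{cor:original}:} If $\G$ is complete, both sides of~\eqref{old} are zero. Otherwise $d\geq w+2$, so $\sqrt{d-w-1}\geq1$. Condition~ii then implies $(2w-1)\alpha<1$, and Theorem~\ref{thm:main} gives~\eqref{old}.~\hfill$\blacksquare$

\vspace{2mm}
\textit{Proof of Corollary~\ref{cor:asymptotic}:} The treewidth is bounded and $\|\Sres\|_{\max}\to0$, so Theorem~\ref{thm:main} applies for large $d$. It shows that the left-hand side of~\eqref{gap} is $\mathcal O(d^{-2(\epsilon-\delta)})$, which is $o(d^{-\epsilon})$ because $2\delta<\epsilon$.~\hfill$\blacksquare$

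\vspace{2mm}
\textit{Proof of Theorem~\ref{thm:gl}:} Write $S=\Sopt$ and $X=S^{-1}$. At $S$, the objective of~\eqref{gl} is differentiable with respect to the diagonal entries and the nonzero off-diagonal entries. Setting these derivatives to zero gives $X_{ii}=1$, and $X_{ij}=\Sigma_{ij}\pm\lambda$ on each edge of $\G$. On such an edge, $X\succ0$ and $\lambda\geq 1/2$ give
\[
|X_{ij}|<1\leq2\lambda<|\Sigma_{ij}|+\lambda.
\]
Hence $X_{ij}=\Sigma_{ij}-\lambda\,\mathrm{sign}(\Sigma_{ij})=M_{ij}$, and $X$ is a completion of $M$.

Any completion $Y$ agrees with $X$ wherever $S$ is nonzero, so $\mathrm{trace}(SY)=\mathrm{trace}(SX)=d$. The eigenvalues of $S^{1/2}YS^{1/2}$ are therefore nonnegative with mean one. By the arithmetic--geometric mean inequality, their product $\det Y/\det X$ is at most one. Equality forces all of them to equal one, that is, $Y=X$. This proves the first statement.

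For the second, write $S=LDL^\top$ as in Section~\ref{sec:chol}. The matrix $XL=L^{-\top}D^{-1}$ is upper triangular with diagonal entries $1/D_{jj}$. Rows $K_j$ and $j$ of its $j^{\text{th}}$ column read
\begin{align*}
X_{K_jj}+X_{K_jK_j}L_{K_jj}&=0,\\
1+X_{jK_j}L_{K_jj}&=1/D_{jj}.
\end{align*}
Since $X_{K_jK_j}\succ0$ and $X$ agrees with $M$ on the clique $K_j\cup\{j\}$, these equations give~\eqref{formula}.~\hfill$\blacksquare$

\end{document}
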